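\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.2cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theo}{Theorem}[section]
\newtheorem{prop}[theo]{Proposition}
\newtheorem{lem}[theo]{Lemma}
\newtheorem{cor}[theo]{Corollary}
\newtheorem{hyp}[theo]{Hypothesis}
\theoremstyle{definition}
\newtheorem{remark}[theo]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\G}{\mathcal G}
\newcommand{\cH}{\mathcal H}
\newcommand{\x}{\mathbf x}
\newcommand{\s}{\mathbf s}
\newcommand{\Y}{\mathbf Y}
\newcommand{\V}{\mathbf V}
\newcommand{\U}{\mathbf U}
\newcommand{\eps}{\varepsilon}
\newcommand{\pout}{p_{\mathrm{out}}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\mmse}{mmse}
\DeclareMathOperator{\diag}{diag}

\title{Fundamental Limits of Non-Linear Low-Rank Matrix Estimation\\ at Every Signal Scale}
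\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the estimation of a vector $\x\in\R^N$ from the products $N^{\beta-1/2}x_ix_j$, observed through a noisy non-linear channel. Mergny, Ko, Krzakala and Zdeborov\'a computed the mutual information at the single exponent $\beta=\frac12(1-1/k)$, where $k$ is the order of the first non-zero Fisher coefficient. We compute it up to $o(N)$ for every $\beta<1/2$, although the effective signal-to-noise ratio then grows polynomially. Across all scales, the channel matters through at most three numbers. When $k$ is even, the equivalent Gaussian model has a second spike, given by the first non-zero coefficient of odd order $\ell$. At $\beta=\frac12(1-1/\ell)$ we obtain the limiting conditional entropy of the signs and the minimal mean squared error (MMSE). For symmetric priors we find the exact threshold for weak recovery of $\x$ itself.
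\end{abstract}

\section{Introduction and Related Work}

Estimating a vector $\x\in\R^N$ from noisy measurements of the products $x_ix_j$ is a common model for sparse PCA, community detection and synchronization. In its non-linear form, one observes
\begin{equation}\label{eq:model}
Y_{ij}\sim\pout(\,\cdot\mid\eps\,x_ix_j),\qquad \eps=N^{\beta-1/2}.
\end{equation}
When $\beta=0$ and the channel has positive Fisher information, the mutual information is asymptotically that of a spiked Wigner model \cite{LKZ,DAM,KXZ}, for which the replica formula is known \cite{BDM,LM}. Mergny, Ko, Krzakala and Zdeborov\'a \cite[Theorem~3.3]{MKKZ} extended this to channels whose Fisher information vanishes. If $k$ is the order of the first non-zero Fisher coefficient and $\beta=\frac12(1-1/k)$, the equivalent model is a Wigner matrix spiked by the entrywise power $\x^k$.

The model is posed in \cite{MKKZ} for all $\beta\in[0,1/2)$, but that theorem concerns one exponent. At larger exponents the effective signal-to-noise ratio diverges, and the Taylor terms discarded in the proof can be much larger than $N$. Recovery is not automatic there either: when $k$ is even, $\x^k$ does not determine the signs of $\x$. Moniri and Hassani \cite{MH} showed, for a spectral method and a Rademacher signal, that the signs may appear only at a larger exponent, set by an odd index of the non-linearity. In this work we determine the information-theoretic limits over the whole range of $\beta$.

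\paragraph{Main Contributions ---}
Let $\ell$ be the first odd order with a non-zero Fisher coefficient $1/\Delta_\ell$.
\begin{enumerate}
\item We give one variational formula for the mutual information, accurate to $o(N)$ at every scale and for every compactly supported prior (Theorem~\ref{th:main}). At the critical scale it reduces to the formula of \cite{MKKZ}. There it requires $k$ derivatives of the log-likelihood instead of $2k+1$, and none of them has to be bounded.
\item We deduce Gaussian universality at every scale (Corollary~\ref{cor:univ}). For odd $k$, the spike $\x^k$ suffices. For even $k$, the two spikes $\x^k$ and $\x^\ell$ suffice. No other power matters, even when its strength diverges.
\item For even $k$, we compute the entropy of the signs and the MMSE at the second scale $N\eps^{2\ell}/\Delta_\ell\to\lambda$ (Theorem~\ref{th:sign}). For a symmetric prior, weak recovery of $\x\x^\top$ is possible exactly when $\lambda\,\E x_1^{4\ell}>1$, and the one-spike equivalence of \cite{MKKZ} fails as soon as $\lambda>0$ (Corollary~\ref{cor:sym}).
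\end{enumerate}
For instance, add standard Gaussian noise to $w^2+w^3$, where $w=\eps x_ix_j$ and the $x_i$ are uniform on $[-1,1]$. The magnitudes $|x_i|$ are learned at $\beta=1/4$. Yet no estimator of $\x\x^\top$ does asymptotically better than zero until $\eps=(13/N)^{1/6}$, that is, until $\beta=1/3$.

\paragraph{Further Related Works ---}
Universality has been extended to mismatched estimation \cite{GKKZ} and, recently, to tensors with dimension-dependent channels \cite{ZR}. Both results keep the effective signal-to-noise ratio of order one. In Gaussian models, growing ratios are treated for sparse priors in \cite{BMR}, and the non-asymptotic formula of Reeves \cite{Reeves} covers ratios that are $o(N^{1/5})$. We use the latter for bounded ratios only. Spectra of non-linear spiked matrices are studied in \cite{GKKMZ,MH}. We do not address efficient algorithms.

Our comparison of channels uses Lindeberg's replacement method \cite{KM}. It can be read as the tensorization of the ``more capable'' order \cite{Korner}, with an additive slack as in \cite{KH}. Expansions of the information carried by a weak signal are classical \cite{PM}. The version proved here has an error relative to the variance of the input, which is what allows a diverging signal-to-noise ratio. The use of a small amount of side information to control the posterior follows \cite{Montanari}.

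\section{Model and Assumptions}

\subsection{Notations}
We write $X$ for a sample from the prior $\pi$, and $m_n=\E X^n$. Functions act entrywise on vectors. The variance of a random vector is the trace of its covariance, and $\mmse(F\mid T)=\E\Var(F\mid T)$. \emph{Side information} is a random variable $T$ that is independent of the other observations given the signal. The letter $Z$ denotes independent standard Gaussian noise in the Euclidean space at hand, and
\[
\G(V\mid T):=I(V;V+Z\mid T).
\]
Symmetric matrices carry the norm $\|M\|^2=\frac12\|M\|_F^2$, so that $Z$ is then a GOE matrix with off-diagonal variance one. Constants $C$ do not depend on $N$.

\subsection{Structure of the Model}
Let $\eps=\eps_N>0$ be any sequence tending to zero, let $\x\sim\pi^{\otimes N}$, and set $W_{ij}=\eps x_ix_j$. We observe $\Y=(Y_{ij})_{i<j}$. Given $\x$, the entries are independent, with densities $\pout(\cdot\mid W_{ij})$ with respect to a $\sigma$-finite measure $dy$. By Lemma~\ref{lem:entry}, observing the diagonal as well would change $I(\x;\Y)$ by $o(N)$.

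We write $s\in\{\pm1\}$ for the sign of $X$ and $\s$ for the vector of signs of $\x$. The sign of $0$ may be fixed either way.

\subsection{Definitions}
Let $g(y,w)=\log\pout(y\mid w)$. Following \cite{MKKZ}, the scores and Fisher coefficients are
\[
S_n(y)=\frac{\partial_w^ng(y,0)}{n!},\qquad \frac1{\Delta_n}=\E_0S_n^2,
\]
where $\E_0$ is the expectation under $\pout(\cdot\mid0)$. Let $k$ be the least $n\ge1$ with $\E_0S_n^2\neq0$; it is denoted $k_F$ in \cite{MKKZ}. Let $\ell$ be the least odd such $n$. The amplitudes of the two spikes and the correlation of the two scores are
\[
A=\eps^k\sqrt{N/\Delta_k},\qquad B=\eps^\ell\sqrt{N/\Delta_\ell},\qquad \kappa=\sqrt{\Delta_k\Delta_\ell}\;\E_0[S_kS_\ell],\qquad\bar\kappa=\sqrt{1-\kappa^2}.
\]
We split $X^\ell$ into a multiple of $X^k$ and an orthogonal remainder:
\[
m=m_{2k},\qquad\rho=m_{k+\ell}/m,\qquad\zeta(x)=x^\ell-\rho x^k,\qquad\tau=\E\,\zeta(X)^2.
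\]

\subsection{Assumptions}
\begin{hyp}[Bounded Prior]\label{hyp:prior}
The prior $\pi\ne\delta_0$ does not depend on $N$ and is supported in $[-K,K]$.
\end{hyp}

\begin{hyp}[Regular Channel]\label{hyp:channel}
There are $w_0>0$ and an integer $L\ge k$ such that $g(y,\cdot)\in C^L([-w_0,w_0])$ for all $y$, and
\begin{equation}\label{eq:env}
\int D_L(y)^2\,\bar p(y)\,dy<\infty,\qquad D_L=\max_{1\le n\le L}\sup_{|w|\le w_0}|\partial_w^ng|,\qquad\bar p=\sup_{|w|\le w_0}\pout.
\end{equation}
Moreover, one of the following holds:
\begin{enumerate}
\item[(a)] $L=k$, and either $k$ is odd or $\pout(y\mid w)$ is even in $w$;
\item[(b)] $k$ is even and $L=\ell$;
\item[(c)] $k$ is even, $S_n=0$ a.e.\ for all odd $n\le L$, and $N\eps^{2L}$ is bounded.
\end{enumerate}
\end{hyp}

\emph{In cases (a) and (c) we set $B=\kappa=\rho=\tau=0$ and drop all terms involving $\ell$.} Thus $B/A\to0$ and $A^2/N\to0$ in every case.

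If $k<\infty$ and \eqref{eq:env} holds for all $L$, one of the three cases applies to each $\beta<1/2$. Indeed, when $\ell=\infty$ one takes $L$ large in (c). At the critical scale of \cite{MKKZ}, (a) or (c) applies with $L=k$.

\subsection{Examples}
\textbf{The Gaussian Channel with Two Spikes ---} Let
\begin{equation}\label{eq:gauss}
Y^{(G)}_{ij}=\psi(W_{ij})+Z_{ij}\in\R^2,\qquad
\psi(w)=\Big(\frac{w^k}{\sqrt{\Delta_k}}+\frac{\kappa w^\ell}{\sqrt{\Delta_\ell}},\ \frac{\bar\kappa w^\ell}{\sqrt{\Delta_\ell}}\Big).
\end{equation}
In case (b), this channel satisfies (b) with the same $k,\ell,\Delta_k,\Delta_\ell,\kappa$ as $\pout$. Otherwise $\psi$ reduces to $\psi_0(w)=w^k/\sqrt{\Delta_k}$. This is the one-spike channel of \cite{MKKZ}, and it satisfies (a).

\smallskip\noindent
\textbf{An Even Channel ---} For $Y=|w+Z|$ we have $k=2$ and $\Delta_2=2$, and case (a) holds. Here $\partial_w^4g(y,0)=-2y^4$ is unbounded, which the hypothesis of \cite{MKKZ} excludes.

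\smallskip\noindent
\textbf{A Channel with Two Scales ---} For $Y=w^2+w^3+Z$ we have $S_2=S_3=y$. Case (b) holds with $k=2$, $\ell=3$ and $\Delta_2=\Delta_3=\kappa=1$.

\section{Main Results}

\subsection{Information-Theoretic Limit: Universality at Every Scale}
For $q\in[0,m]$ and $r\in[0,\tau]$, define a pair of observations of $X$ and a potential:
\begin{align}
O_{q,r}&=\Big(\sqrt q\,\big(AX^k+\kappa\rho BX^\ell\big)+Z_1,\ \ B\sqrt{r+\bar\kappa^2\rho^2q}\;X^\ell+Z_2\Big),\\
\Psi_N(q,r)&=\frac{A^2}4(m-q)^2+\frac{B^2}4(\tau-r)^2+I(X;O_{q,r}).
\end{align}

\begin{theo}[Mutual Information at Every Scale]\label{th:main}
Under Hyp.~\ref{hyp:prior} and \ref{hyp:channel},
\[
\lim_{N\to\infty}\Big|\frac1NI(\x;\Y)-\min_{q\in[0,m],\ r\in[0,\tau]}\Psi_N(q,r)\Big|=0.
\]
\end{theo}
\begin{proof}
We compare the channel with a Gaussian one in App.~\ref{app:compare}. We then show in App.~\ref{app:main} that a diverging spike acts as independent side information on each coordinate, and conclude there.
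\end{proof}

Both terms in the theorem can grow like $\log N$, so the statement also identifies the constant-order correction. Applying it to $\pout$ and to \eqref{eq:gauss} gives the following.

\begin{cor}[Gaussian Universality]\label{cor:univ}
Under Hyp.~\ref{hyp:prior} and \ref{hyp:channel}, $I(\x;\Y)=I(\x;\Y^{(G)})+o(N)$.
\end{cor}

When $A$ is constant, $B\to0$ and $\Psi_N$ becomes the usual replica-symmetric potential for $X^k$. Remark~\ref{rem:source} recovers the free energy estimate of \cite{MKKZ}, including its rate.

\subsection{The Second Phase Transition: Entropy of the Signs and MMSE}
We now consider case (b) with $B^2\to\lambda$. Define
\begin{equation}\label{eq:Oinf}
O^\infty_r=\big(|X|,\ \sqrt{\lambda\gamma_r}\,X^\ell+Z\big),\qquad
\gamma_r=\begin{cases}r+\rho^2m&\text{if $|X|$ is an atom of its law,}\\ r+\bar\kappa^2\rho^2m&\text{otherwise,}\end{cases}
\end{equation}
and let $\cH_\lambda(r)=H(s\mid O_r^\infty)-\frac\lambda4(\tau-r)^2$.

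\begin{theo}[Limits at the Second Scale]\label{th:sign}
Assume Hyp.~\ref{hyp:prior} and \ref{hyp:channel}(b), with $B^2\to\lambda\in(0,\infty)$. Suppose that $\kappa\rho=0$ or that $\pi$ has no singular continuous part. Then
\[
\lim_{N\to\infty}\frac1NH(\s\mid\Y)=\max_{r\in[0,\tau]}\cH_\lambda(r).
\]
For all but countably many $\lambda$, the maximizer $r_\star$ is unique. Whenever it is unique,
\begin{equation}\label{eq:mmse}
\lim_{N\to\infty}\mmse\big(f(x_1)f(x_2)\mid\Y\big)=\big(\E f(X)^2\big)^2-\Big(\E\big[\E[f(X)\mid O^\infty_{r_\star}]^2\big]\Big)^2
\end{equation}
for $f=\zeta$. It then also holds for $f(x)=x$, provided that $\rho=0$, or $|\kappa|<1$, or $\E[\zeta(X)\mid|X|]$ is not a.s.\ zero.
\end{theo}
\begin{proof}
The entropy comes from Theorem~\ref{th:main} and a limit of the scalar problem. For the MMSE we add a weak Gaussian observation and show that it can be removed. The details are in App.~\ref{app:sign}.
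\end{proof}

The two cases in \eqref{eq:Oinf} have a simple interpretation. Flipping the sign of $x_i$ shifts row $i$ of the signal along $\x^\ell$. Part of this shift lies along $\x^k$ and can be imitated by a tiny change of $|x_i|$. The prior allows such a change where it has a density, but not at an atom.

For symmetric priors the answer is explicit. Let $\Theta(\gamma)=\E\tanh^2(\gamma+\sqrt\gamma Z)$.

\begin{cor}[Weak Recovery of the Signal]\label{cor:sym}
Assume Hyp.~\ref{hyp:prior} and \ref{hyp:channel}(b), with $\pi$ symmetric and $B^2\to\lambda\in[0,\infty]$. If $\lambda=\infty$, then $\mmse(x_1x_2\mid\Y)\to0$. Otherwise,
\[
\lim_{N\to\infty}\mmse(x_1x_2\mid\Y)=m_2^2-\Big(\E\big[X^2\,\Theta(\lambda r_\star X^{2\ell})\big]\Big)^2,
\]
where $r_\star$ is the largest solution of $r=\E[X^{2\ell}\Theta(\lambda rX^{2\ell})]$. This limit is below the trivial value $m_2^2$ if and only if $\lambda\,m_{4\ell}>1$. Moreover, $I(\x;\Y)$ is within $o(N)$ of the mutual information for the one-spike channel $\psi_0$ if and only if $\lambda=0$.
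\end{cor}
\begin{proof}
The fixed point equation is solved by concavity in App.~\ref{app:sym}.
\end{proof}

\appendix

\section{Identities for Gaussian Channels}

A \emph{replica} $\x'$ is a sample from the posterior, independent of $\x$ given the observations. Replacing $\x$ by $\x'$ does not change the joint law of the signal and the observations (the Nishimori identity). For a bounded function $V=V(\x)$ we write $V'=V(\x')$.

\begin{lem}\label{lem:tools}
\begin{enumerate}
\item[(i)] If $V_t$ is the image of $V$ under a $C^1$ family of linear maps, then
\begin{equation}\label{eq:grad}
\frac d{dt}\G(V_t\mid T)=\frac12\E\langle V_t-V_t',\dot V_t-\dot V_t'\rangle,
\end{equation}
where the replica is drawn given $(V_t+Z,T)$. In particular, for $V,U$ with values in $\R^n$,
\begin{equation}\label{eq:pert}
|\G(V+U\mid T)-\G(V\mid T)|\le\sqrt{n\mmse(U\mid T)}.
\end{equation}
\item[(ii)] Let $V$ be a vector in $\R^N$, or a pair of symmetric $N\times N$ matrices of rank at most two. If $V+Z$ is among the observations, then $\E\|V-V'\|^4\le CN^2$, with $C$ absolute.
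\item[(iii)] For a channel $W\to Y$ with density $p$, and with the infimum taken over the range of $W$,
\begin{equation}\label{eq:onemore}
\mmse(F(W)\mid Y)\ge\Var F(W)\int\inf_wp(y\mid w)\,dy.
\end{equation}
If $V\in\R^2$ and $\|V\|\le\eta\le1$, then $(1-C\eta)\Var V\le2\G(V)\le\Var V$.
\end{enumerate}
\end{lem}
\begin{proof}
(i) Equation \eqref{eq:grad} is the gradient formula of \cite{PV}, which contains the I-MMSE relation \cite{GSV}. Take $V_t=V+tU$. The Cauchy--Schwarz inequality and $\mmse(V_t\mid V_t+Z)\le n$ give \eqref{eq:pert}.

(ii) By the Nishimori identity, $Z'=V+Z-V'$ has the law of $Z$, and $V-V'=Z'-Z$. This settles the vector case. In the matrix case each component of $V-V'$ has rank at most four, so its Frobenius norm is at most twice its operator norm. A GOE matrix satisfies $\E\|Z\|_{\rm op}^4\le CN^2$.

(iii) We have $\mmse(F\mid Y)=\int\inf_c\E[p(y\mid W)\|F-c\|^2]\,dy$, which gives \eqref{eq:onemore}. For a Gaussian channel with inputs of norm at most $\eta$, the integral in \eqref{eq:onemore} is at least $\E e^{-\eta\|Z\|-\eta^2/2}\ge1-C\eta$. Conclude with $2\G(V)=\int_0^1\mmse(V\mid\sqrt tV+Z)\,dt$.
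\end{proof}

\begin{lem}[Replica Formula with Side Information, from \cite{Reeves}]\label{lem:RS}
Let $(x_i,\xi_i)$ be i.i.d.\ copies of $(X,\xi)$. Let $f_1,f_2$ be bounded, let $\mu_j=\E f_j(X)^2$, and let $\lambda_1,\lambda_2\in[0,\Lambda]$. Then
\begin{multline*}
\frac1N\G\Big(\big(\sqrt{\lambda_j/N}\,f_j(\x)f_j(\x)^\top\big)_{j=1,2}\ \Big|\ (\xi_i)_i\Big)\\
=\min_{r_j\in[0,\mu_j]}\Big\{\sum_j\frac{\lambda_j}4(\mu_j-r_j)^2+\G\big((\sqrt{\lambda_jr_j}f_j(X))_{j=1,2}\mid\xi\big)\Big\}+O(N^{-1/5}),
\end{multline*}
with a constant depending only on $\Lambda$ and $\sup|f_j|$.
\end{lem}
\begin{proof}
Put $f=(f_1,f_2)^\top$, $M=\E f(X)f(X)^\top$ and $\mathcal I(R)=\G(R^{1/2}f(X)\mid\xi)$. Theorem~1 of \cite{Reeves}, with $d=2$ and $S=\sum_j\frac{\lambda_j}2(e_je_j^\top)^{\otimes2}$, states that the left side equals
\[
\min_{0\preceq Q\preceq M}\ \sup_{R\succeq0}\Big\{\mathcal I(R)+\sum_j\frac{\lambda_j}4(\mu_j^2-Q_{jj}^2)-\frac12\operatorname{Tr}R(M-Q)\Big\}
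\]
up to such an error. The choice $R=\diag(\lambda_jQ_{jj})$ shows that this is at least the claimed minimum.

Conversely, given $r$, let $R_0=\diag(\lambda_jr_j)$. The function $\mathcal I$ is concave and $2\nabla\mathcal I$ is the MMSE matrix \cite[Section~2]{Reeves}. So $Q=M-2\nabla\mathcal I(R_0)$ is admissible, and for this $Q$ the supremum is attained at $R_0$. Its value is $\mathcal I(R_0)+\sum_j\frac{\lambda_j}4[(\mu_j-r_j)^2-(Q_{jj}-r_j)^2]$.
\end{proof}

\section{Proof of the Gaussian Comparison}\label{app:compare}

\subsection{The Information in One Entry}
Let $\underline p_h(y)$ and $\bar p_h(y)$ be the infimum and the supremum of $\pout(y\mid w)$ over $|w|\le h$. By dominated convergence, $\int\underline p_h\,dy\to1$ as $h\to0$.

\begin{lem}\label{lem:entry}
Under Hyp.~\ref{hyp:channel} there is a function $\omega$, with $\omega(h)\to0$ as $h\to0$, such that for small $h$, every random variable $W\in[-h,h]$ and its output $Y$ satisfy
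\begin{equation}\label{eq:entry1}
\big|I(W;Y)-\tfrac12\Var\psi(W)\big|\le\omega(h)\big(\Var\psi(W)+h^{2L}\big).
\end{equation}
In case (a), or if $W\ge0$ a.s., or if $W\le0$ a.s., we have
\begin{equation}\label{eq:entry2}
\big|I(W;Y)-\tfrac12\Var\psi_0(W)\big|\le\omega(h)\Var\psi_0(W).
\end{equation}
\end{lem}
\begin{proof}
Fix $y$ and write $g=g(y,W)$. Then $I(W;Y)$ is the integral over $y$ of
\[
\E[ge^g]-\E e^g\log\E e^g=\min_c\E\int_c^g(t-c)e^t\,dt.
\]
The minimum is attained at $c=\log\E e^g$, so we may restrict it to $e^c\in[\underline p_h,\bar p_h]$. The inner integral then lies between $\frac12\underline p_h(g-c)^2$ and $\frac12\bar p_h(g-c)^2$. Therefore
\begin{equation}\label{eq:sandwich}
\int\underline p_h\Var g(y,W)\,dy\le2I(W;Y)\le\int\bar p_h\Var g(y,W)\,dy.
\end{equation}

Let $c_h(y)=\max_{1\le n\le L}\sup_{|w|\le h}|\partial_w^ng(y,w)-\partial_w^ng(y,0)|$. It is at most $2D_L$ and tends to zero with $h$. For a.e.\ $y$, Taylor's formula gives $|\partial_wg-kS_kw^{k-1}|\le c_h|w|^{k-1}$. Hence
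\begin{equation}\label{eq:lip}
|g(y,w)-g(y,w')-S_k(w^k-w'^k)|\le c_h|w^k-w'^k|
\end{equation}
whenever $k$ is odd or $ww'\ge0$. When $k$ is even, it follows that the even part of $g(y,\cdot)$ satisfies \eqref{eq:lip} for all $w,w'\in[-h,h]$. The odd part is within $c_hh^L$ of $S_\ell w^\ell$ in case (b), and within $c_hh^L$ of zero in case (c).

Put $P=S_kW^k+S_\ell W^\ell$ and $\sigma=(\Var W^k)^{1/2}+h^L$. We have shown that $\Var(g-P)\le c_h^2\sigma^2$. Also $\Var P\le D_L^2\sigma^2$, so $|\Var g-\Var P|\le4D_Lc_h\sigma^2$. The definition of $\psi$ gives $\int\pout(y\mid0)\Var P\,dy=\Var\psi(W)$. By \eqref{eq:sandwich},
\begin{equation}\label{eq:omega}
|2I(W;Y)-\Var\psi(W)|\le\sigma^2\int\big[4D_Lc_h\bar p+D_L^2(\bar p_h-\underline p_h)\big]dy.
\end{equation}
The integral tends to zero by \eqref{eq:env} and dominated convergence. The first coordinate of $\psi(W)$ is $W^k/\sqrt{\Delta_k}+O(h^L)$, so $\sigma^2\le C(\Var\psi(W)+h^{2L})$. This proves \eqref{eq:entry1}.

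In the setting of \eqref{eq:entry2}, inequality \eqref{eq:lip} holds on the whole range of $W$. The same argument applies with $P=S_kW^k$ and $\sigma^2=\Var W^k$.
\end{proof}

\begin{remark}[Erasures]\label{rem:erase}
Let $\Y^\theta$ be obtained by keeping each entry of $\Y$ independently with probability $\theta=\theta_N\in(0,1]$. This multiplies $I(W;Y)$ by $\theta$. So Lemma~\ref{lem:entry} persists, with the same $\omega$, once $\psi$, $\psi_0$ and $h^L$ are multiplied by $\sqrt\theta$. Erasures also do not decrease $\int\underline p_h\,dy$. The proofs below use nothing else about the channel. They therefore apply to $\Y^\theta$, with $(A,B)$ replaced by $\sqrt\theta(A,B)$.
\end{remark}

\subsection{Replacing All the Entries}
Write $u=\x^k$, $v=\x^\ell$ and $h=K^2\eps$. The arrays $(\psi(W_{ij}))$ and $(\psi_0(W_{ij}))$, diagonals included, are
\[
\V=(\V^{(1)},\V^{(2)})=\frac1{\sqrt N}\big(Auu^\top+\kappa Bvv^\top,\ \bar\kappa Bvv^\top\big),\qquad\V_0=\frac A{\sqrt N}uu^\top.
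\]
Lemma~\ref{lem:tools}(i) and (ii), applied to $\sqrt t\,\V$, give a bound that does not depend on $A$ or $B$:
\begin{equation}\label{eq:doubling}
0\le\frac d{dt}\G(\sqrt t\,\V\mid T)\le\frac{CN}t.
\end{equation}

\begin{prop}\label{prop:compare}
Let $\omega_N=\omega(h)+h$. For large $N$ and any side information $T$,
\[
|I(\x;\Y\mid T)-\G(\V\mid T)|\le C\omega_NN(1+Nh^{2L}).
\]
In case (a), or if $T$ determines $\s$, we have $|I(\x;\Y\mid T)-\G(\V_0\mid T)|\le C\omega_NN$.
\end{prop}
\begin{proof}
Let $t_\pm=1\pm C\omega_N$ with $C$ large. By Lemmas~\ref{lem:entry} and \ref{lem:tools}(iii), every law of $W$ on $[-h,h]$ satisfies
\begin{equation}\label{eq:capable}
\G(\sqrt{t_-}\,\psi(W))-\omega_Nh^{2L}\le I(W;Y)\le\G(\sqrt{t_+}\,\psi(W))+\omega_Nh^{2L}.
\end{equation}
Replace the entries $Y_{ij}$ by $\sqrt{t_\pm}\psi(W_{ij})+Z_{ij}$, one at a time. If $R$ denotes the other entries at a given step, then
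\[
I(\x;R,Y_{ij}\mid T)=I(\x;R\mid T)+I(W_{ij};Y_{ij}\mid R,T),
\]
and \eqref{eq:capable} applies to the conditional law of $W_{ij}$ given $(R,T)$. Adding the diagonal to the Gaussian model contributes at most $CNh^{2k}$. Thus $I(\x;\Y\mid T)$ lies between $\G(\sqrt{t_-}\V\mid T)$ and $\G(\sqrt{t_+}\V\mid T)$, up to an error $\omega_NN^2h^{2L}+CNh^{2k}$. Now apply \eqref{eq:doubling}.

For the second claim use \eqref{eq:entry2} instead of \eqref{eq:entry1}. Given $\s$, each $W_{ij}$ is either a.s.\ nonnegative or a.s.\ nonpositive.
\end{proof}

\begin{remark}[The Critical Scale]\label{rem:source}
The free energy of \cite{MKKZ} is
\[
F_N=\frac1N\sum_{i<j}\E\,\mathrm{KL}\big(\pout(\cdot\mid W_{ij})\,\|\,\pout(\cdot\mid0)\big)-\frac1NI(\x;\Y).
\]
Take $L=k$ and $\eps=N^{-1/(2k)}$. The proof of Lemma~\ref{lem:entry}, with $c=g(y,0)$ fixed, shows that each divergence equals $\frac12(1+O(\omega_N))\psi_0(W_{ij})^2$. So $F_N$ is within $O(\omega_N)$ of its Gaussian counterpart.

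The proof in \cite{MKKZ} uses bounded derivatives of orders $k+1,\dots,2k+1$, and $\E_0|S_k|^3<\infty$. These imply $D_{k+1}\le C(1+|S_k|)$ and $\pout(y\mid w)\asymp\pout(y\mid0)e^{S_kw^k}$. Hence $\int(1+D_{k+1})^3\bar p\,dy<\infty$ after halving $w_0$. Then \eqref{eq:env} holds and \eqref{eq:omega} gives $\omega(h)=O(h)$, which is their rate $N^{-1/(2k)}$.
\end{remark}

\section{Proof of the Formula at Every Scale (Theorem~\ref{th:main})}\label{app:main}

\subsection{Outline of the Proof}
By passing to subsequences, it is enough to treat three regimes: $A$ bounded; $A\to\infty$ with $B$ bounded; and $B\to\infty$.

Suppose first that $A$ is bounded. Then (a) or (c) holds with $L=k$, so Proposition~\ref{prop:compare} and Lemma~\ref{lem:RS} give
\[
\frac1NI(\x;\Y)=\min_{q\in[0,m]}\Big\{\frac{A^2}4(m-q)^2+\G(A\sqrt qX^k)\Big\}+o(1).
\]
Since $B\to0$, \eqref{eq:pert} shows that the braces equal $\Psi_N(q,r)+o(1)$, uniformly in $(q,r)$. This settles the first regime.

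In the second regime we replace the large spike by scalar observations, and then apply Lemma~\ref{lem:RS}. In the third we reduce to the second by erasing entries.

\subsection{Decoupling a Diverging Spike}
Let $\Phi(x)=(Ax^k+\kappa\rho Bx^\ell,\ \bar\kappa\rho Bx^\ell)$ and $z=\zeta(\x)=v-\rho u$. Define
\[
\U=\Big(\sqrt m\,\Phi(\x),\ \frac B{\sqrt N}zz^\top\Big).
\]

\begin{lem}\label{lem:decouple}
Suppose that $A\to\infty$, $A^2/N\to0$ and $B$ is bounded. Then $\G(\V\mid T)=\G(\U\mid T)+o(N)$, uniformly in the side information $T$.
\end{lem}
\begin{proof}
Fix $\eta\in(0,1)$ and add to $T$ the signs of the first $\lceil\eta N\rceil$ coordinates. Each side changes by at most $\lceil\eta N\rceil\log2$. Since $\eta$ is arbitrary, it suffices to treat the enlarged $T$. Constants may now depend on $\eta$. By \eqref{eq:grad}, for $0<t<1$,
\begin{equation}\label{eq:interp}
\frac d{dt}\G\big(\sqrt t\,\V,\sqrt{1-t}\,\U\mid T\big)=\frac14\E\big[\|\V-\V'\|^2-\|\U-\U'\|^2\big].
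\end{equation}

Write $(a,b)=\langle a,b\rangle/N$, $d=u-u'$ and $e=v-v'$. Put $\bar u=(u+u')/2$, and define $\bar v,\bar z$ likewise. From $uu^\top-u'u'^\top=\bar ud^\top+d\bar u^\top$ we get
\begin{align}
\tfrac1N\|\V-\V'\|^2={}&A^2\big[(\bar u,\bar u)(d,d)+(\bar u,d)^2\big]+2\kappa AB\big[(\bar u,\bar v)(d,e)+(\bar u,e)(\bar v,d)\big]\notag\\
&+B^2\big[(\bar v,\bar v)(e,e)+(\bar v,e)^2\big],\label{eq:VV}\\
\tfrac1N\|\U-\U'\|^2={}&m\big[A^2(d,d)+2\kappa\rho AB(d,e)+\rho^2B^2(e,e)\big]\notag\\
&+B^2\big[(\bar z,\bar z)(e-\rho d,e-\rho d)+(\bar z,e-\rho d)^2\big].\label{eq:UU}
\end{align}

We claim that, uniformly in $t$,
\begin{equation}\label{eq:fourth}
\E\big[A^4(d,d)^2\big]\le C.
\end{equation}
For $t\le1/2$, apply Lemma~\ref{lem:tools}(ii) to the vector $\sqrt{(1-t)m}\,(Au+\kappa\rho Bv)$ and use that $Be$ has bounded entries. For $t\ge1/2$, apply it to $\sqrt t\,\V$. The terms of $\V$ containing $v$ have norm $O(\sqrt N)$, so $\E[A^4(\bar u,\bar u)^2(d,d)^2]\le C$. The replica shares the revealed signs, hence $(\bar u,\bar u)\ge\frac1{4N}\sum_{i\le\lceil\eta N\rceil}u_i^2$. By Hoeffding's inequality, this exceeds $\eta m/8$ outside an event of exponentially small probability. Since $A^4\le N^2$, \eqref{eq:fourth} follows.

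Let $\Gamma$ be $(d,d)^{1/2}$ plus the absolute deviations of $(u,u)$, $(u,v)$, $(v,v)$, $(u',u')$, $(u',v')$ and $(v',v')$ from their means. Both $\x$ and $\x'$ have law $\pi^{\otimes N}$, so $\E\Gamma^2=O(A^{-2}+N^{-1})$. We have $2(\bar v,e)=(v,v)-(v',v')$ and $(\bar u,e)=(u,v)-(u',v')+O(\Gamma)$. Up to errors $O(\Gamma)$, we thus find
\begin{gather*}
(\bar u,\bar u)=m,\qquad(\bar u,\bar v)=\rho m,\qquad(\bar u,e)=(\bar v,e)=(\bar z,e-\rho d)=0,\\
(\bar z,\bar z)=(\bar v,\bar v)-\rho^2m,\qquad(e-\rho d,e-\rho d)=(e,e).
\end{gather*}
Also $|(d,e)|+|(\bar v,d)|\le C(d,d)^{1/2}$. So \eqref{eq:VV} and \eqref{eq:UU} differ by at most
\[
A^2(\bar u,d)^2+C\,\Gamma\,\big(1+A^2(d,d)\big).
\]
The first term has mean $O(A^2/N)$, because $2(\bar u,d)=(u,u)-(u',u')$. The second has mean $o(1)$ by \eqref{eq:fourth} and Cauchy--Schwarz. Integrating \eqref{eq:interp} concludes the proof.
\end{proof}

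\subsection{The Regime $A\to\infty$ with $B$ Bounded}
We include an extra observation, which will be used for the MMSE.

\begin{prop}\label{prop:middle}
Suppose that $A\to\infty$ and $B$ is bounded. Let $f$ be bounded, $\mu=\E f(X)^2$, $t\in[0,1]$ and $T_t=\sqrt{t/N}f(\x)f(\x)^\top+Z$. Then
\[
\frac1NI(\x;\Y,T_t)=\min_{r\in[0,\tau],\,r'\in[0,\mu]}\Big\{\Psi_N(m,r)+\frac t4(\mu-r')^2+\G\big(\sqrt{tr'}f(X)\mid O_{m,r}\big)\Big\}+o(1).
\]
\end{prop}
\begin{proof}
By Proposition~\ref{prop:compare} and Lemma~\ref{lem:decouple} with $T=T_t$, we may replace $\Y$ by $\U+Z$. This consists of the variables $\xi_i=\sqrt m\,\Phi(x_i)+Z_i$ and of one spiked matrix of bounded strength. Lemma~\ref{lem:RS} is uniform in the law of $\xi$. With the chain rule, it shows that the left side is, up to $o(1)$, the minimum of
\[
\frac{B^2}4(\tau-r)^2+\frac t4(\mu-r')^2+I(X;\xi)+\G\big(B\sqrt r\,\zeta(X),\sqrt{tr'}f(X)\mid\xi\big).
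\]
The first coordinate of $\xi$ gives $\mmse(X^k\mid\xi)=O(A^{-2})$. By \eqref{eq:pert}, replacing $\zeta(X)$ by $X^\ell$ therefore costs $O(1/A)$. Finally, two Gaussian observations of $X^\ell$ are equivalent to one with the sum of their signal-to-noise ratios. So $(\xi,B\sqrt rX^\ell+Z)$ is equivalent to $O_{m,r}$.
\end{proof}

It remains to restore the variable $q$. We have $I(X;O_{q,r})=\G(\sqrt q\,\Phi(X),B\sqrt rX^\ell)$. This is nondecreasing in $q$, with derivative at most $1/q$, and its total increase is at most $\G(\sqrt m\,\Phi(X))\le\log(1+CA^2)$. For large $A$, values $q\le m/2$ are thus excluded by the penalty $A^2m^2/16$. For $q\ge m/2$,
\[
\Psi_N(q,r)-\Psi_N(m,r)\ge\frac{A^2}4(m-q)^2-\frac2m(m-q)\ge-\frac4{A^2m^2}.
\]
Hence, whenever $A\to\infty$, whether or not $B$ is bounded,
\begin{equation}\label{eq:qm}
\min_{q,r}\Psi_N(q,r)=\min_r\Psi_N(m,r)+o(1).
\end{equation}
Proposition~\ref{prop:middle} with $t=0$ now proves the theorem in the second regime.

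\subsection{The Signs and the Regime $B\to\infty$}
Let $A\to\infty$, with $B$ arbitrary, and put $J_N=H(s)+\G(A\sqrt mX^k\mid s)$. Use the second part of Proposition~\ref{prop:compare} with $T=\s$, and then Lemma~\ref{lem:decouple} with $B=0$. This gives $I(\x;\Y\mid\s)=N\G(A\sqrt mX^k\mid s)+o(N)$. By the chain rule,
\begin{equation}\label{eq:sign1}
\frac1NI(\x;\Y)=J_N-\frac1NH(\s\mid\Y)+o(1).
\end{equation}

We need the scalar counterpart, in case (b). Write $O_{m,r}=V+U+Z$ with $V=(A\sqrt mX^k,0)$. Given $s$, the variable $X^\ell=s(X^k)^{\ell/k}$ is a Lipschitz function of $X^k$. For $V_t=V+tU$, $t\in[0,1]$ and $N$ large, two inputs of the same sign thus satisfy $\|U-U'\|\le C(B/A)\|V_t-V_t'\|$. By \eqref{eq:grad} and $\mmse(V_t\mid V_t+Z)\le2$, we get $I(X;O_{m,r}\mid s)=\G(V\mid s)+O(B/A)$. Hence, uniformly in $r$,
\begin{equation}\label{eq:sign2}
\Psi_N(m,r)=J_N-\cH^{A,B}(r)+o(1),\qquad\cH^{A,B}(r):=H(s\mid O_{m,r})-\frac{B^2}4(\tau-r)^2.
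\end{equation}
By \eqref{eq:qm}--\eqref{eq:sign2}, the theorem is equivalent to
\begin{equation}\label{eq:sign3}
\frac1NH(\s\mid\Y)=\max_r\cH^{A,B}(r)+o(1).
\end{equation}
In particular, \eqref{eq:sign3} holds when $B$ is bounded. We show that both sides tend to zero when $B\to\infty$.

If $\tau=0$, then $X^\ell=\rho X^k$ a.s., so $X$ takes only one non-zero value. Giving $0$ the sign of that value makes $s$ constant, and both sides vanish.

Let $\tau>0$, and set $\varphi(B)=H(s\mid B\sqrt{\tau/2}\,X^\ell+Z)$. Then $\varphi(B)\to0$ as $B\to\infty$, since $s$ is a function of $X^\ell$. Once $B^2\tau^2\ge16\log2$, we have $\cH^{A,B}\le0$ on $[0,\tau/2]$ and $\cH^{A,B}\le\varphi(B)$ on $[\tau/2,\tau]$. Also $\cH^{A,B}(\tau)\ge0$. So $0\le\max\cH^{A,B}\le\varphi(B)$ for every $A$, and the right side of \eqref{eq:sign3} tends to zero.

For the left side, fix a large $b$ and take $\theta=b^2/B^2$. The amplitudes for $\Y^\theta$ are $bA/B\to\infty$ and $b$. By Remark~\ref{rem:erase}, \eqref{eq:sign3} applies to $\Y^\theta$, so
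\[
\frac1NH(\s\mid\Y)\le\frac1NH(\s\mid\Y^\theta)\le\varphi(b)+o(1).
\]
Letting $b\to\infty$ completes the proof of Theorem~\ref{th:main}.\qed

\section{Proof of the Limits at the Second Scale (Theorem~\ref{th:sign})}\label{app:sign}

\subsection{Entropy of the Signs}
\begin{lem}\label{lem:scalar}
In the setting of Theorem~\ref{th:sign}, let $f$ be continuous. Uniformly in $r\in[0,\tau]$,
\[
H(s\mid O_{m,r})\to H(s\mid O_r^\infty),\qquad\mmse(f(X)\mid O_{m,r})\to\mmse(f(X)\mid O_r^\infty).
\]
Both limits are jointly continuous in $(\lambda,r)$.
\end{lem}
\begin{proof}
Write $O=O_{m,r}=(\alpha X^k+aX^\ell+Z_1,\ bX^\ell+Z_2)$, where $\alpha=A\sqrt m\to\infty$. Both quantities are uniformly continuous in the law of $(X,O)$, for the total variation distance. They are therefore equicontinuous in $(a,b)$, and it suffices to prove convergence with $(a,b)$ fixed at its limit. Let $\chi$ be the indicator that $|X|$ is an atom of its law, and set
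\[
\tilde O=(\alpha X^k+\chi aX^\ell+Z_1,\ bX^\ell+Z_2),\qquad\hat O=\big(X^k,\ \chi(aX^\ell+Z_1),\ bX^\ell+Z_2\big).
\]
Since $\chi a^2+b^2=\lambda\gamma_r$, the observation $\hat O$ is equivalent to $O_r^\infty$.

We first replace $O$ by $\tilde O$. If $\kappa\rho=0$ they coincide. Otherwise $\pi$ has a density on $\{\chi=0\}$. On that event let $X^\sharp=X(1+aX^{\ell-k}/\alpha)^{1/k}$, so that $\alpha(X^\sharp)^k=\alpha X^k+aX^\ell$. On $\{\chi=1\}$ let $X^\sharp=X$. The first map tends to the identity in $C^1([-K,K])$, so the image of the density converges to it in $L^1$. It follows that the laws of $(X^\sharp,O)$ and $(X,\tilde O)$ are at total variation distance $o(1)$. The replacement is justified, since $X^\sharp$ has the sign of $X$ and $X^\sharp-X\to0$ uniformly.

Next, $\hat O$ is a limit in probability of functions of $\tilde O$. Indeed, $\tilde O_1/\alpha\to X^k$. For the second coordinate, enumerate the atoms $a_1,a_2,\dots$ of $X^k$. Output $\tilde O_1-\alpha a_j$ if $|\tilde O_1/\alpha-a_j|\le\alpha^{-1/2}$ for some $j\le n$, and output $0$ otherwise. This is eventually exact unless $X^k\in\{a_j:j>n\}$, and we let $n\to\infty$ slowly.

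By approximation with bounded continuous functions, every bounded function of $\hat O$ is then an $L^2$ limit of functions of $\tilde O$. Since $X\to\hat O\to\tilde O$ is a Markov chain, every bounded $F=F(X)$ satisfies
\[
\E[F\mid\tilde O]=\E\big[\E[F\mid\hat O]\mid\tilde O\big]\longrightarrow\E[F\mid\hat O]\quad\text{in }L^2.
\]
Taking $F=s$ and $F=f(X)$ concludes the proof.
\end{proof}

Together with \eqref{eq:sign3}, this gives the limit of $H(\s\mid\Y)/N$.

For uniqueness, the I-MMSE relation given $|X|$ yields
\begin{equation}\label{eq:Hprime}
\cH_\lambda'(r)=\tfrac\lambda2\big(\tau-r-\mmse(\zeta(X)\mid O_r^\infty)\big).
\end{equation}
This is nonnegative at $0$ and nonpositive at $\tau$, so it vanishes at every maximizer. At a maximizer we therefore have
\[
\partial_\lambda\cH_\lambda(r)=-\tfrac14(\tau^2-r^2)-\tfrac12\E\big[\gamma_0\Var(X^\ell\mid O_r^\infty)\big],
\]
and the right side is strictly increasing in $r$. Each $\cH_\lambda(r)$ is convex in $\lambda$, so $\max_r\cH_\lambda(r)$ is differentiable outside a countable set. Where it is differentiable, all maximizers have the same value of $\partial_\lambda\cH_\lambda$, and hence coincide.

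\subsection{The MMSE}
Let $\mathcal E_\lambda(r)$ be the right side of \eqref{eq:mmse} with $r$ in place of $r_\star$. Put $\mathcal M(\cdot)=N^{-2}\sum_{i,j}\mmse(f(x_i)f(x_j)\mid\cdot)$. By exchangeability, we must show that $\mathcal M(\Y)\to\mathcal E_\lambda(r_\star)$. Fix $\delta\in(0,1/2)$, let $t=\delta^2$, and let $T_t$ be as in Proposition~\ref{prop:middle}.

\paragraph{Step 1: A weak extra observation ---}
Take any sequence $\theta\in[1-\delta,1]$, and a subsequence along which $\theta B^2\to\lambda'$. Apply Proposition~\ref{prop:middle} to $\Y^\theta$. By Lemma~\ref{lem:tools}(iii), its last term is $\frac{tr'}2\nu+O(t^{3/2})$, where $\nu=\mmse(f(X)\mid O_{m,r})$. Moreover,
\[
\min_{r'\in[0,\mu]}\Big\{\frac t4(\mu-r')^2+\frac{tr'}2\nu\Big\}=\frac t4\big(\mu^2-(\mu-\nu)^2\big).
\]
Subtracting the case $t=0$, and using \eqref{eq:sign2} and Lemma~\ref{lem:scalar}, we find
\begin{equation}\label{eq:slope}
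\frac4{tN}I(\x;T_t\mid\Y^\theta)=\frac4t\Big[\max\cH_{\lambda'}-\max\big(\cH_{\lambda'}-\tfrac t4\mathcal E_{\lambda'}\big)\Big]+O(\delta)+o(1).
\end{equation}
The main term lies between the values of $\mathcal E_{\lambda'}$ at maximizers of the two problems. By continuity and uniqueness, these maximizers tend to $r_\star$ as $\delta\to0$. So the left side of \eqref{eq:slope} tends to $\mathcal E_\lambda(r_\star)$ as $N\to\infty$ and then $\delta\to0$, uniformly in $\theta$. The I-MMSE relation gives
\begin{equation}\label{eq:squeeze}
\mathcal M(\Y^\theta,T_t)\le\frac4{tN}I(\x;T_t\mid\Y^\theta)\le\mathcal M(\Y^\theta).
\end{equation}
Taking $\theta=1$ proves $\liminf\mathcal M(\Y)\ge\mathcal E_\lambda(r_\star)$.

For the upper bound, write $\mathsf DF=\E[F\mid\Y^\theta,T_t]-\E[F\mid\Y^\theta]$. Then
\begin{equation}\label{eq:upper}
\mathcal M(\Y)\le\mathcal M(\Y^\theta)=\mathcal M(\Y^\theta,T_t)+N^{-2}\,\E\big\|\mathsf D\big(f(\x)f(\x)^\top\big)\big\|_F^2.
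\end{equation}
It suffices to choose $\theta$ so that the last term vanishes in the same double limit.

\paragraph{Step 2: Choice of $\theta$ ---}
Let $\Y^\theta_{\setminus ij}$ be $\Y^\theta$ without the entry $ij$. Uniformly in $\theta$ and in the side information $T$,
\begin{equation}\label{eq:erasure}
\frac d{d\theta}I(\x;\Y^\theta\mid T)=\sum_{i<j}I(W_{ij};Y_{ij}\mid\Y^\theta_{\setminus ij},T)=\big(\tfrac12+o(1)\big)\mmse(\V\mid\Y^\theta,T)+o(N).
\end{equation}
The first equality differentiates the probability of keeping each entry. The second uses \eqref{eq:entry1} and $Nh^{2\ell}=O(1)$. It also uses \eqref{eq:onemore}, by which restoring the entry $ij$ changes the MMSE of $\psi(W_{ij})$ by a factor $1+o(1)$. The diagonal of $\V$ contributes $o(N)$.

By Proposition~\ref{prop:compare} and \eqref{eq:doubling}, $I(\x;\Y^{1/2})-I(\x;\Y^{1/4})\le CN$. The MMSE decreases with $\theta$, so \eqref{eq:erasure} implies
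\begin{equation}\label{eq:mmseV}
\mmse(\V\mid\Y^\theta)\le CN\qquad\text{for }\theta\ge1/2.
\end{equation}
The function $I(\x;\Y^\theta)-I(\x;\Y^\theta\mid T_t)=I(T_t;\Y^\theta)$ lies between $0$ and $I(\x;T_t)\le C\delta^2N$. By \eqref{eq:erasure} and \eqref{eq:mmseV}, its derivative on $[1-\delta,1]$ is $\frac12\E\|\mathsf D\V\|^2+o(N)$. We can therefore fix $\theta\in[1-\delta,1]$ such that
\begin{equation}\label{eq:DV}
\E\|\mathsf D\V\|^2\le C\delta N+o(N).
\end{equation}

\paragraph{Step 3: Removing the large spike ---}
Let $\x'$ be a posterior sample given $\Y^\theta$, conditionally independent of $(\x,T_t)$. Add $\x'$ to both conditionings in $\mathsf D$. This does not change $\mathsf DF$ when $F$ is a function of $\x$. Since $k$ is even, $(\bar u,\bar u)\ge(u,u)/4$. As in the proof of \eqref{eq:fourth}, \eqref{eq:mmseV} then gives $\E(d,d)=O(A^{-2})$.

Call a random matrix $F$ \emph{stable} if $\lim_{\delta\to0}\limsup_NN^{-1}\E\|\mathsf DF\|_F=0$. Write $F\simeq\tilde F$ if $\E\|F-\tilde F\|_F=o(N)$. Functions of $\x'$ are stable. Stability is preserved by sums, by $\simeq$, and by linear maps of bounded norm that depend only on $\x'$. By \eqref{eq:DV}, $\sqrt N\V^{(1)}$ and $\sqrt N\V^{(2)}$ are stable. Since $f$ is bounded on $[-K,K]$, the last term of \eqref{eq:upper} vanishes as soon as $f(\x)f(\x)^\top$ is stable.

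Let $\Pi$ be the orthogonal projection onto the complement of $u'$. Then $\|\Pi u\|^2\le N(d,d)$, so $A\,\Pi uu^\top\Pi\simeq0$. Also $(v,u')/(u',u')\to\rho$ in probability, so $\Pi vv^\top\Pi\simeq zz^\top$. Therefore
\[
\sqrt N\,\Pi\big(\kappa\V^{(1)}+\bar\kappa\V^{(2)}\big)\Pi=\Pi\big(\kappa Auu^\top+Bvv^\top\big)\Pi\simeq Bzz^\top.
\]
Thus $zz^\top$ is stable, which proves \eqref{eq:mmse} for $f=\zeta$.

For $f(x)=x$, we first show that $vv^\top$ is stable. If $\rho=0$, then $v=z$. If $|\kappa|<1$, then $vv^\top=\sqrt N\V^{(2)}/(\bar\kappa B)$. If $\E[\zeta(X)\mid|X|]$ is not a.s.\ zero, choose a continuous $\phi$ with $\E[\zeta(X)\phi(X^k)]=1$. Then $zu^\top\simeq N^{-1}zz^\top\phi(u')u'^\top$ and $uu^\top\simeq u'u'^\top$ are stable. So is $vv^\top=(z+\rho u)(z+\rho u)^\top$.

Finally, fix $\eta>0$ and let $Q$ be diagonal with entries $\max(|x_i'|,\eta)^{1-\ell}$. The matrix $Qvv^\top Q$ is stable. Since $\ell$ is odd, $|\max(|x|,\eta)^{1-\ell}x^\ell-x|\le\eta$ for all $x$. Together with $\E(d,d)\to0$, this gives $\E\|Qvv^\top Q-\x\x^\top\|_F\le C\eta N+o(N)$. Letting $\eta\to0$ shows that $\x\x^\top$ is stable. By \eqref{eq:squeeze} and \eqref{eq:upper}, Theorem~\ref{th:sign} is proved.\qed

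\subsection{Symmetric Priors (Corollary~\ref{cor:sym})}\label{app:sym}
Since $k+\ell$ is odd, $\rho=0$, $\tau=m_{2\ell}$ and $\gamma_r=r$. The function $\operatorname{sech}$ is the characteristic function of a symmetric random variable $R$ of variance one. A Gaussian change of measure gives
\[
1-\Theta(\gamma)=e^{-\gamma/2}\,\E\operatorname{sech}(\sqrt\gamma Z)=\E\,e^{-\gamma(1+R^2)/2}.
\]
So $\Theta$ is strictly concave, a fact also used in \cite{DAM}. Moreover $\Theta(0)=0$, $\Theta'(0)=1$ and $\Theta(\infty)=1$.

Let $0<\lambda<\infty$. Given $|X|>0$ the sign is uniform, so \eqref{eq:Hprime} becomes
\[
\cH_\lambda'(r)=\tfrac\lambda2\big(\E[X^{2\ell}\Theta(\lambda rX^{2\ell})]-r\big).
\]
The expression in parentheses is strictly concave, vanishes at $0$ with slope $\lambda m_{4\ell}-1$, and is negative at $\tau$. The maximizer is therefore unique and equal to the largest root. It is positive exactly when $\lambda m_{4\ell}>1$. Now \eqref{eq:mmse} with $f(x)=x$ gives the stated limit.

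This limit tends to zero as $\lambda\to\infty$. The case $\lambda=\infty$ follows by applying it to $\Y^\theta$ with $\theta=b^2/B^2$, and letting $b\to\infty$.

If $\lambda=0$, Proposition~\ref{prop:compare} gives $I(\x;\Y\mid|\x|)\le CB^2N+o(N)=o(N)$. The pairs $(x_{2i-1},x_{2i})$ are independent given $|\x|$, so exchangeability yields $I(x_1,x_2;\Y\mid|\x|)\to0$. By Pinsker's inequality, $\E[x_1x_2\mid\Y,|\x|]\to0$ in $L^2$, and the MMSE tends to $m_2^2$.

It remains to compare with the one-spike channel. If $\lambda=0$, setting $B=0$ changes $\Psi_N$ by $o(1)$ by \eqref{eq:pert}, and Theorem~\ref{th:main} gives the equivalence. If $\lambda>0$, then \eqref{eq:sign1} holds for both channels with the same $J_N$. The one-spike channel sees only $|\x|$, so its conditional sign entropy is at least $NH(s\mid|X|)>0$. For $\Y$, the limit of $H(\s\mid\Y)/N$ is $0$ when $\lambda=\infty$, and $\max\cH_\lambda$ otherwise. This maximum is strictly below $H(s\mid|X|)$, because the penalty is positive for $r<\tau$, while $O_\tau^\infty$ carries more information about $s$ than $|X|$ does. The two mutual informations therefore differ by a positive multiple of $N$.\qed

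\end{document}
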